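\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\td}{t_{\rm dead}}
\newcommand{\Tr}{T_{\rm rec}}
\newcommand{\Na}{N_{\rm avail}}
\newcommand{\Lb}{L_{\rm bg}}
\newcommand{\gn}{\gamma_{\rm need}}

\title{The Silent Deadline in Two Lemmas:\\ A Short Proof of the Occupation Theorem for Gated Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attention head that has committed to a background skill is rarely given back, and a task that needs $K$ heads is out of reach once fewer than $K$ are free. This is Dong's occupation theorem, whose proof uses ten lemmas. We prove it from two. \emph{Force}: by convexity, the pull of a head toward its own offset can be bounded after emptying the competing slot, where it is computed exactly. \emph{Confinement}: one potential bounds the expected number of heads released by any stopping time. Monotone occupation, the mean deadline and the failure of rescue by data all follow from that bound, with the original constants or better. No Fourier analysis, perturbation estimate or excursion argument is needed. The clauses on reset and silence are informal in the original. We prove precise versions, and show by example that two stronger readings are false.
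\end{abstract}

\section{Introduction: ten lemmas, and the two that suffice}

Networks trained for a long time can lose the ability to learn new tasks \cite{dohare}. Dong \cite[Theorem~1]{dong} explains this in a gated-attention model. Background skills take heads until a deadline passes. After that, more data does not help, resetting attention scores frees the heads, and the loss shows no break.

The only proof we know is the original \cite[Appendix~A, Lemmas~2--11]{dong}. It bounds the target's pull by Fourier coefficients and $K$-fold differences, and the restoring force by a perturbation estimate. It then confines each score gap by an excursion argument and compares recruitment with geometric variables. We replace the first step by a first-derivative bound and the second by convexity. A single inequality that counts released heads then reduces the rest to bookkeeping.

\textbf{What is claimed.} Clauses (i) and (ii) are the quantitative content of the theorem, and we prove them in full. Clauses (iii) and (iv) have to be made precise first, and \S\ref{sec:negative}--\S\ref{sec:scope} mark their limits. No lemma of \cite{dong} is used. Besides Jensen's inequality and optional stopping, we cite only Hoeffding's lemma \cite{hoeffding}:
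\begin{equation}\label{eq:hoeffding}
|X|\le\sigma\quad\Longrightarrow\quad \E e^{\lambda X}\le \exp\!\big(\lambda\,\E X+\lambda^2\sigma^2/2\big)\qquad(\lambda\in\mathbb R).
\end{equation}

\section{Model and assumptions}
\label{sec:model}

\subsection{Model}

\textbf{Data.} A window $x_1,\dots,x_W$ is i.i.d.\ uniform on $\mathbb Z_V$, with $V\ge2$. With probability $\pi_i$ the example belongs to skill $i$ and has label $x_{o_i}$. With probability $c$ it belongs to the target and has label $Y=\sum_{r\in R}x_r \bmod V$. Otherwise it is neutral. Here $|R|=K\ge2$ and $o_i\notin R$, so $W\ge3$.

\textbf{Architecture.} There are $H\ge K$ heads. Head $h$ has scores $s^{(h)}\in\mathbb R^W$, attention $a^{(h)}=\mathrm{softmax}(s^{(h)})$, and output $u_h=\sum_j a^{(h)}_je(x_j)$, where $e(\cdot)$ is one-hot. The logits $z$ depend only on $u=(u_1,\dots,u_H)$ and the type of the example, and are constant on neutral examples. Their first and second partial derivatives in $u$ are bounded by $C_F$. These are (G1)--(G3), (G6) and part of (G5) in \cite{dong}.

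Put $p=\mathrm{softmax}(z)$. Let $L_i$ and $L_Q$ be the mean cross-entropies on skill $i$ and on the target, and let $\Lb=\sum_i\pi_iL_i$. Up to a term not involving the heads, the loss is $L=\Lb+cL_Q$.

\textbf{Training.} Each step subtracts $\eta\hat g$ from the parameters, where $\hat g$ comes from a fresh minibatch. At every parameter value, $\E\hat g=\nabla L$ and $\|\hat g\|_2\le G$. We write $\E_t$ for expectation given the history up to time $t$.

\textbf{Forces.} Fix a head and an offset $o$. Its \emph{stray mass} is $m=1-a_o$. The \emph{force} $d_jf=\partial f/\partial a_j-\partial f/\partial a_o$ is the rate of change of $f$ as attention moves from $o$ to $j$. Since $\|e(x_j)-e(x_o)\|_1\le2$, every logit has $|d_jz_y|\le2C_F$. So on every example, whatever its label $y^*$,
\begin{equation}\label{eq:lip}
|d_j(-\ln p_{y^*})|=\Big|\sum_yp_y\,(d_jz_y-d_jz_{y^*})\Big|\le4C_F .
\end{equation}

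\subsection{Assumptions and conditions}

\begin{definition}[Wiring; (G4), (G5), (G7)]
Head $h$ is \emph{wired} to skill $i$ if the readout has the following properties, with $o=o_i$.
\begin{itemize}
\item On skill $i$, $z=Bu_h+\zeta+F_2(u)$, where $|B_{yx}|\le b$ and $\zeta$ is a constant vector, shifted so that $\min_y\zeta_y=0$.
\item For $y\ne x$, $B_{xx}-B_{yx}\ge\gamma>0$, and the row means satisfy $|\bar B_y-\bar B_x|\le\gamma/4$.
\item Deleting $F_2$ changes each $d_jL_i$ by at most $\beta_2$. The other skills contribute at most $\chi$ in absolute value to each $d_j\Lb$.
\end{itemize}
The \emph{margin} of the skill is
\[
\mu_i:=\tfrac34\pi_i\kappa\gamma-4cC_F-\chi-\beta_2,\qquad \kappa:=V^{-1}e^{-2b-\|\zeta\|_\infty}.
\]
\end{definition}

Fix $\mu>0$ and a set of \emph{firm} skills, each with $\mu_i\ge\mu$. Fix $0<\delta_0<\gn\le 1$, and put $\alpha=\delta_0/e^2$. A freshly initialized head has mass less than $1-\delta_0$ on every offset.

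\begin{definition}[Pinning, deadline, formation]
All heads start fresh and \emph{available}. An available head becomes \emph{pinned} when it is wired to a firm skill and has $m\le\alpha$. It stays pinned and wired until $m>\delta_0$, when it is \emph{released} and is available again. Let $\Na(t)$ count the available heads, and let $\td=\inf\{t:\Na(t)<K\}$. The target is \emph{formed} when there are distinct heads $h_r$, $r\in R$, with $a^{(h_r)}_r\ge\gn$.
\end{definition}

\begin{assumption}[Recruitment; (G8), C0]\label{as:rec}
Time is cut into windows of $w$ steps. Given the past, a window that starts with $\Na\ge K$ contains a pinning with probability at least $p_0>0$.
\end{assumption}

This is the form used in \cite{dong}, with $w=1/\rho_{\min}$. It also follows from the per-step wording of (G8), with $w=1$ and $p_0=\rho_{\min}$: while $\Na\ge K$, one of the $H-K+1$ firm skills provided by C0 has no carrier. Put
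\[
\Tr=\frac{(H-K+1)\,w}{p_0},\qquad \nu=\mu\alpha(1-\delta_0),\qquad \theta=\frac{\nu}{4\eta G^2},\qquad \eps=e^{-2\theta}.
\]

\textbf{Conditions.} \textbf{C3:} $2H\Tr\,\eps\le\delta_{\rm tol}\le1$. In particular $\eps\le\frac14$ and $2\theta>1$. \textbf{C4:} $\delta_0\Lambda\le\mu_i$ for firm $i$, where $\Lambda$ bounds every $|d_jL|$ on the basin $m\le\delta_0$. The small-step condition C2 of \cite{dong} is not needed.

\subsection{Reading the original hypotheses}
\label{sec:reading}

Four points are left implicit in \cite{dong}. We settle each in the way its proof uses it.

\emph{Clipping.} Its Lemmas~8--10 treat the update as both bounded and unbiased, and so do we.

\emph{Depth.} Its Lemma~10 makes an escaping head cross the whole strip from $\delta_0/e^2$ to $\delta_0$. We therefore count a head as pinned once it reaches the bottom of that strip. Remark~\ref{rem:depth} removes this convention from clause (ii).

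\emph{The norm in $\beta_2$.} It defines $\beta_2=\sup\|\nabla F_2\|$ in an unnamed norm and uses it as a bound on a force. The norm $4(1+Hb)\max|\text{entry}|$ makes that use valid. Indeed, if the entries are at most $\iota$, then $\|F_2\|_\infty\le2H\iota$ after moving a constant into $\zeta$. Deleting $F_2$ then moves $p$ by at most $2H\iota$ in $\ell_1$, and a force by at most $2H\iota\cdot2b+4\iota$.

\emph{The constant $\bar\alpha$.} Its margin is
\[
\mu_i^{\rm old}=\pi_i\kappa\big(\tfrac34\gamma-16b^2\delta_0\big)-c(J+\beta_3)-\chi-\beta_2,\qquad J=VC_F4^KH^K\bar\alpha .
\]
Here $\beta_3\ge0$, and $\bar\alpha$ is such that every unformed state has a slot $r\in R$ with $A_r:=\sum_ha_r^{(h)}\le H\bar\alpha$. Let one head spread evenly over $R$ while the others attend outside $R$. States near this one are unformed, so $H\bar\alpha\ge1/K$. Since $H^{K-1}\ge K$, we get $J\ge32C_F$. Hence $\mu_i\ge\mu_i^{\rm old}$: the elementary bound \eqref{eq:lip} is already better than the Fourier bound.

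To recover the setting of \cite{dong}, call a skill firm when $\mu_i^{\rm old}>0$, and let $\mu$ be the least of these margins. Its exponent is then at most $\nu/(8\eta G^2)=\theta/2$, so its C3 and C4 imply ours.

\section{The mathematical core: one force and one count}
\label{sec:core}

\begin{theorem}[Occupation]\label{thm:main}
Under Assumption~\ref{as:rec}, C3 and C4, the following hold.

\textbf{(i) (deadline)} With probability at least $1-\delta_{\rm tol}$, $\Na$ is non-increasing on $[0,2\Tr]$. Moreover $\E\td\le\Tr+1$, so $\td$ is a.s.\ finite.

\textbf{(ii) (no rescue by data)} For every integer $T\ge1$,
\[
P\big(\text{the target is formed at some time in }[\td,\td+T]\big)\le HT\,e^{-2\theta}.
\]
Here $\theta=\Omega(\mu/(\eta G^2))$, and $c$ enters only through the margins, which are affine in the shares.

\textbf{(iii) (reset)} Re-initializing the scores of any $K$ heads restores $\Na\ge K$. The remaining formation time has exactly the law it has in a new run with those $K$ heads fresh and the other parameters at their current values.

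\textbf{(iv) (silence)}
\begin{itemize}
\item[(a)] $L_Q=\ln V+\Delta_{\rm junk}+S$, where $0\le\Delta_{\rm junk}\le\E[\max_yz_y-\min_yz_y]$ and $|S|\le2C_F\min_{r\in R}A_r$. If $c>0$ and the target logits are linear in a trained block $\omega$ used by no other channel (an output layer, or just a gain), then also
\[
\frac1T\sum_{t<T}\E\big[L_Q(t)-\ln V\big]\le\frac{\E\|\omega_0\|^2}{2c\eta T}+\frac{\eta G^2}{2c}.
\]
\item[(b)] With the other parameters fixed, taking a head wired to a firm skill from uniform attention to $m\le\alpha$ lowers $\Lb$ by an amount in $[\mu/2,\,4C_F]$, however many heads are already pinned.
\item[(c)] Suppose the logits have bounded first and second derivatives in the trained parameters; for the scores this is automatic. Let $\Psi$ be a function of the losses with bounded first and second derivatives. In each step, $\Psi$ changes by $O(\eta)$ and its slope $\E_t[\Psi_{t+1}-\Psi_t]$ changes by $O(\eta^2)$. The constants are the same at $\td$ as at every other time.
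\end{itemize}
\end{theorem}

\emph{Proof chain.} Lemma~\ref{lem:force} shows that every score gap of a pinned head drifts inward. Lemma~\ref{lem:count} turns this into a bound on the number of releases. Reading that bound at three stopping times gives (i) and (ii). Clauses (iii) and (iv) are direct.

\subsection{The restoring force: empty the slot}

\begin{lemma}[Restoring force; in-model theorem]\label{lem:force}
Let a head be wired to a firm skill $i$, and let $j\ne o=o_i$. At every attention pattern,
\[
d_j\Lb\ge\mu_i+4cC_F\qquad\text{and}\qquad d_jL\ge\mu_i .
\]
If $m\le\delta_0$, the score gradient $g_k=\partial L/\partial s_k$ satisfies $g_j\ge0$ and $-g_o\ge\mu m(1-m)$.
\end{lemma}

\begin{proof}
Let $f(a)$ be $L_i$ with $F_2$ deleted. Its logits are affine in $a$, so $f$ is convex. Obtain $a'$ from $a$ by moving all the mass of slot $j$ to $o$. Convexity along this segment gives $d_jf(a)\ge d_jf(a')$. At $a'$ the prediction $p$ does not depend on $x_j$, so averaging over $x_j$ turns $B_{yx_j}$ into $\bar B_y$. Writing $x=x_o$,
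\[
d_jf(a')=\E\sum_{y\ne x}p_y\big(B_{xx}-B_{yx}+\bar B_y-\bar B_x\big)\ge\tfrac34\gamma\kappa ,
\]
because every $p_y\ge\kappa$. Multiply by $\pi_i$ and subtract $\beta_2$ and $\chi$ to get the first bound. The second follows from \eqref{eq:lip}.

Put $\bar d=\sum_{k\ne o}a_k\,d_kL$. The softmax chain rule gives $g_j=a_j(d_jL-\bar d)$ and $g_o=-a_o\bar d$. If $m\le\delta_0$, then C4 gives $\mu m\le\bar d\le\delta_0\Lambda\le\mu_i\le d_jL$. Both claims follow.
\end{proof}

\subsection{Confinement: count the releases}

\begin{lemma}[Release count; in-model theorem]\label{lem:count}
Let $D_t$ be the number of releases up to time $t$. For every stopping time $\tau$,
\[
\E D_\tau\le H\eps^2\,\E\tau .
\]
\end{lemma}

\begin{proof}
Give each pinned head the weight
\[
Z=\Big(\frac{m}{1-m}\Big/\frac{\alpha}{1-\alpha}\Big)^{2\theta}.
\]
Then $Z\le1$ when $m\le\alpha$, and $Z\ge e^{4\theta}=\eps^{-2}$ when $m>\delta_0$.

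Since $m/(1-m)=\sum_{j\ne o}e^{s_j-s_o}$, one step multiplies these odds by $\sum_{j\ne o}(a_j/m)e^{X_j}$, where $X_j=-\eta(\hat g_j-\hat g_o)$. We have $|X_j|\le2\eta G$, and $\E_tX_j\le-\eta\mu m(1-m)$ by Lemma~\ref{lem:force}. As $2\theta\ge1$, Jensen's inequality and \eqref{eq:hoeffding} bound the new weight $Z'$:
\[
\E_tZ'\le Z\sum_{j\ne o}\frac{a_j}{m}\,\E_te^{2\theta X_j}\le Z\exp\!\big(2\theta\eta\,[\nu-\mu m(1-m)]\big).
\]
If $\alpha\le m\le\delta_0$, the bracket is at most $0$. If $m<\alpha$, then $Z\le1$ and the exponential is at most $e^{\nu^2/(2G^2)}<2$. Here $\nu\le G$, because Lemma~\ref{lem:force} at stray mass $\alpha$ gives $\nu\le|g_o|\le G$. In both cases $\E_tZ'\le Z+1$.

Let $U_t=\eps^{-2}D_t+\sum_{\text{pinned heads}}Z$, so that $U_0=0$. In one step, a pinned head adds at most $1$ to $U$ in expectation, since a release replaces $Z'$ by $\eps^{-2}\le Z'$. An available head adds at most $1$, since it enters with $Z\le1$. So $U_t-Ht$ is a supermartingale, and $\eps^{-2}\E D_{\tau\wedge t}\le H\,\E\tau$. Let $t\to\infty$.
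\end{proof}

\subsection{From the count to the theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{(i)} $\Na$ rises only at a release. By Lemma~\ref{lem:count} and C3, a release occurs by time $2\Tr$ with probability at most $2H\Tr\eps^2\le\delta_{\rm tol}$.

Fix $k\ge1$ and let $\tau=w\min\{\lceil\td/w\rceil,k\}$. Each window in $[0,\tau]$ starts before the deadline. So the expected number of these windows that contain a pinning is at least $p_0\E\tau/w$. When the last of them starts, at most $H-K$ heads are pinned. So that number is at most $H-K+1+D_\tau$. Lemma~\ref{lem:count} now gives
\[
\E\tau\le\Tr+H\Tr\eps^2\,\E\tau .
\]
By C3, $H\Tr\eps^2\le1/(4H\Tr)\le1/(\Tr+1)$. Hence $\E\tau\le\Tr+1$. Let $k\to\infty$.

\textbf{(ii)} A pinned head has mass at most $\delta_0<\gn$ on $R$, so formation needs $K$ available heads. From $\td$ on, it therefore needs a release. By Lemma~\ref{lem:count}, clause (i) and C3, its probability is at most
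\[
\E D_{\td+T}\le H\eps^2(2\Tr+T)\le\eps+HT\eps/4\le HT\eps .
\]
All estimates were made one step at a time. They remain valid if the shares change during training, provided the firm margins stay at least $\mu$ and the other hypotheses continue to hold.

\textbf{(iii)} A re-initialized head has $m>\delta_0$ for every offset, so it is available. The parameters form a time-homogeneous Markov chain, so the law of the future depends only on the parameters just after the reset.

\textbf{(iv)} (a) Let $\bar z$ be the mean of the $V$ logits. The decomposition holds with
\[
\Delta_{\rm junk}=\E\Big[\ln\frac1V\sum_ye^{z_y}-\bar z\Big],\qquad S=\E[\bar z-z_Y].
\]
The logarithm lies between $\bar z$ and $\max_yz_y$, which bounds $\Delta_{\rm junk}$. For $r\in R$, obtain $u'$ from $u$ by resampling $x_r$. Then $u'$ has the law of $u$, the original $Y$ is uniform and independent of $u'$, and $\|u-u'\|_1\le2A_r$. Therefore
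\begin{equation}\label{eq:resample}
S=\E[z_Y(u')-z_Y(u)],\qquad |S|\le2C_FA_r .
\end{equation}
If the logits are linear in $\omega$, then $L_Q$ is convex in $\omega$ and equals $\ln V$ at $\omega=0$. So $\langle\omega,\nabla_\omega L\rangle\ge c(L_Q-\ln V)$, and
\[
\E_t\|\omega_{t+1}\|^2\le\|\omega_t\|^2-2c\eta\,(L_Q(t)-\ln V)+\eta^2G^2 .
\]
Take expectations and sum over $t<T$.

(b) Compare both patterns with the vertex $a_o=1$, integrating forces along segments. By Lemma~\ref{lem:force} and \eqref{eq:lip}, $\Lb$ at uniform attention exceeds its value at the vertex by between $\frac23(\mu_i+4cC_F)$ and $4C_F$. At $m\le\alpha$ the excess is between $0$ and $\alpha(\Lambda+4cC_F)$, which is at most $e^{-2}(\mu_i+4cC_F)$ by C4. Finally, $\frac23-e^{-2}>\frac12$.

(c) Both $\Psi$ and $L$ have bounded first and second derivatives in the parameters, and steps have length at most $\eta G$. By Taylor's theorem, $\Psi$ moves by $O(\eta)$ and has slope $-\eta\langle\nabla\Psi,\nabla L\rangle+O(\eta^2)$. The inner product is Lipschitz, so it moves by $O(\eta)$ per step.
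\end{proof}

\begin{remark}[Clause (ii) without the depth convention]\label{rem:depth}
Suppose heads count as pinned as soon as $m\le\delta_0$, and stay wired while $m\le\delta_1$, where $\delta_0<\delta_1<\min\{\gn,\frac12\}$. For $m\le\frac12$ we have $a_o\ge a_j$. So, even without C4,
\begin{equation}\label{eq:gap}
g_j-g_o=a_j\,d_jL+(a_o-a_j)\,\bar d\ge\mu m(1-m).
\end{equation}
Run the proof of Lemma~\ref{lem:count} from time $\td$, on the heads pinned at that time, with $(\delta_0,\delta_1)$ in place of $(\alpha,\delta_0)$ and $\eta$ small enough that $2\theta\ge1$. The potential starts at no more than $H$. Given the past, formation within $T$ steps then has probability at most $H(1+T)e^{-2\theta\Delta}\le HKTe^{-\theta\Delta}$, where $\Delta=\ln\frac{\delta_1(1-\delta_0)}{\delta_0(1-\delta_1)}$.
\end{remark}

\section{Negative results: what the wording cannot mean}
\label{sec:negative}

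This section is not needed for the proof. One could read the original clause (iii) as saying that any $K$ resets match a \emph{wholly} fresh network. One could read clause (iv) as saying that the junk term is small for \emph{every} admissible readout.

\begin{proposition}[Both readings fail]\label{prop:counter}
There are instances of \S\ref{sec:model}, satisfying also C0--C4 of \cite{dong}, with arbitrarily small $\eta$ and the following properties. The fresh network forms the target with positive probability. After a certain reset of $K$ heads it never does. And $L_Q-\ln V$ equals any prescribed positive constant at all times.
\end{proposition}

\begin{proof}
Take $V=K=2$, $H=3$, $W=4$, $R=\{1,2\}$, and two skills of equal share with $o_1=3$ and $o_2=4$. Skill $i$ has logits $z=u_i$. The target has constant logits $(M,0)$, so $L_Q-\ln2=\ln\cosh(M/2)$. Train only the scores, from zero, with batch size one. Then $\gamma=b=C_F=1$, $\chi=\beta_2=\beta_3=0$, and we may take $G=\Lambda=2$. Conditions C0 and C4 hold for small $c$ and $\delta_0$.

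On an example of skill $i$, the force on head $i$ at slot $j$ is $0$ if $x_j=x_o$, and $2(1-p_{x_o})>\frac12$ otherwise. The identity in \eqref{eq:gap} holds example by example. By induction, no gap $s_j-s_o$ ever rises, so there are no releases. While $m>\alpha$, an example whose three other tokens all differ from $x_o$ lowers every gap by at least $\eta\alpha/8$. Hence Assumption~\ref{as:rec} holds with $w=O(1/\eta)$ and $p_0=\frac12$, and C2 and C3 hold for small $\eta$.

With positive probability the first two examples are of skills 1 and 2, both with window $(0,1,0,1)$. They raise $a^{(1)}_1$ and $a^{(2)}_2$ to a common value above $\frac14$. Take that value as $\gn$, so that the target is formed. Now instead reset heads 1 and 3 at $\td$. Head 2 stays pinned, and head 3 has zero gradient and stays uniform. The target is never formed again.
\end{proof}

\textbf{A smaller $\bar\alpha$.} One might try to make $\bar\alpha$ small by considering only states with one lightly attended slot. The bound $J+\beta_3$ on the target's force is then false; here $\beta_3$ bounds the force of $\Delta_{\rm junk}$. Take $V=K=H=2$, $R=\{1,2\}$, and $z_y=(-1)^y\lambda v_1v_2$ with $v_h=\sum_ja_j^{(h)}(-1)^{x_j}$. Put head 1 on slot 1 and head 2 on a background offset. Then $A_2=0$ and $\beta_3=O(\lambda^2)$, but head 2 has $d_2L_Q=-\lambda+O(\lambda^2)$.

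With two light slots the bound does hold, again without Fourier analysis. Differentiate the identity in \eqref{eq:resample} for a light slot $r\ne j$ to get $|d_jS|\le4C_FA_r\le J$.

\section{Honest scope}
\label{sec:scope}

\emph{Proved:} clauses (i) and (ii), under the hypotheses of \cite{dong} as read in \S\ref{sec:reading}. The exponent is at least doubled, the factor $K$ and condition C2 are gone, and the mean deadline allows for heads that escape and must be recruited again.

\emph{Proved in a form we chose:} clauses (iii) and (iv). The gated model does not define a formation rate. The original argument for (iii) shows that $K$ heads become available, and so does ours; neither gives a lower bound on the speed of formation. In (iv), the term $S$ is absent from \cite{dong} but is nonzero in general. The time-averaged bound is new and uses a trainable output block; Proposition~\ref{prop:counter} shows that some added hypothesis is necessary. We take silence to mean (b) and (c). We do not claim that the level of the loss carries no information about the number of pinned heads.

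\emph{Assumed, as in the original:} oracle gating, recruitment, and the persistence of a pinned head's wiring.

\section{Related work: where the tools come from}

\textbf{Occupation.} The model, the theorem, the splitting of forces by example type and the confinement strip are Dong's \cite{dong}.

\textbf{Drift.} Exponential potentials for confinement are classical \cite{hajek}. Exit bounds from a potential that grows by at most a constant per step go back to Kushner \cite{kushner}. Antipov, Doerr and Yang \cite{ady} use that device in place of a negative-drift theorem. Our bound on $\E\td$ is a Wald-type count.

\textbf{Softmax dynamics.} A head behaves like a softmax policy whose best arm is its offset. Mei et al.\ \cite{mei} use the monotonicity that holds once the best arm leads. Lattimore \cite{lattimore} is the closest stochastic analysis we know. It contains the gap identity in \eqref{eq:gap}, and an exponential potential of a single logit with linear compensation.

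\textbf{Convexity.} Convexity in simplex-valued attention weights is exploited by Ergen, Neyshabur and Mehta \cite{ergen}. The telescoping sum in (iv)(a) is Zinkevich's regret argument \cite{zinkevich}.

What we add is the emptied slot, the comparison of \eqref{eq:lip} with $J$, and the use of total stray odds to count releases over all heads at once.

\section{Conclusion}

Two facts carry the occupation theorem. A wired head is pulled toward its offset at every attention pattern, because the copying loss is convex. Pinned heads are released at an average rate of at most $He^{-4\theta}$ per step, because one potential pays for every release. The deadline and its persistence follow by counting.

\end{document}
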